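\documentclass[11pt,oneside]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{definition}{{\bf Definition}}
\def\N{\mathbb N}\def\R{\mathbb R}\def\Z{\mathbb Z}
\def\K{\mathcal K}\def\G{\mathcal G}
\def\la{\lambda}\def\var{\varepsilon}\def\1{\mathbf 1}
\DeclareMathOperator{\Av}{Av}\DeclareMathOperator{\Var}{Var}

\begin{document}

\centerline{\textbf{THE LARGEST SAMPLE SIZE IN THE RANDOMIZED CLT}}
\vskip0.2cm
\centerline{\textbf{FOR ERGODIC RANDOM FIELDS ON ROUND WINDOWS}}
\vskip0.8cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The randomized central limit theorem of Davydov and Tempelman can be centered at the true mean only if the number $k$ of observations is not too large. We find the limit of this restriction for nonconstant, square integrable ergodic fields on $\R^m$, $m\ge2$, when the theorem is required for all convex windows with radii of curvature between $r/2$ and $2r$, and $k=k(r)$ is nondecreasing. For every field, $k(r)/r^{m+1}$ must tend to zero in logarithmic density; hence $k(r)\le r^{m+1+o(1)}$. The $o(1)$ cannot be specified: for each $\var(r)\to0$, some bounded field admits $k(r)\ge r^{m+1+\var(r)}$ along a sequence of radii. Neither the variance criterion nor the almost sure form of the theorem allows such growth. The proofs rest on a sharp lower bound in probability, of Beck's type, for ergodic averages over this class of windows, and on a random Besicovitch construction.
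\end{abstract}

\section{Preliminaries}
\subsection{Short review of the article}
Let $X$ be an ergodic homogeneous field on $\R^m$ with mean $\mu$, and let $M(T)$ be its average over a set $T$. The randomized CLT of \cite{T1,DT} deals with $k_n$ observations of $X$ at independent uniform points of a window $T_n$. By Theorems 3 and 4 of \cite{DT}, the observations may be centered at $\mu$ if
\begin{equation}\label{cond}
k_n^{1/2}(M(T_n)-\mu)\to0
\end{equation}
almost surely or in probability, respectively. We ask how large $k_n$ can be for the most favorable field.

For round windows of size $r$, known variance bounds suggest the answer $o(r^{m+1})$. But a variance may be carried by an event of small probability, and we show that this does happen: \eqref{cond} can hold in probability beyond that order. We also show that the scales at which it does so always have logarithmic density zero. The lower bounds use the whole class of round windows defined below; we do not prove them for balls alone.

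Admissible sample sizes are defined in \S\ref{rand}. The main analytic estimate is proved in \S\ref{square}. The three theorems are stated in Subsection \ref{main}, after a discussion of earlier work, and are proved in the rest of \S\ref{bounds}.

\subsection{Round windows}
Throughout, $m\ge2$ and $d:=m-1$; $\la$ is the Lebesgue measure and $B_r$ is the ball of radius $r$ about $0$. Let $\K_r$ be the class of convex bodies $T\subset\R^m$ which contain $0$ and have a $C^2$ boundary with all principal radii of curvature in $[r/2,2r]$.

By Blaschke's rolling theorem, at each boundary point such a body has an inner tangent ball of radius $r/2$ and an outer tangent ball of radius $2r$. Thus $T\subset B_{4r}$ and $\la(T)\asymp r^m$. The boundary point $y_T(\mathbf n)$ with outer unit normal $\mathbf n$ satisfies
\begin{equation}\label{gauss}
|y_T(\mathbf n)-y_T(\mathbf n')|\asymp r|\mathbf n-\mathbf n'|.
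\end{equation}

\subsection{Random fields}
We consider real fields $X(t,\omega)=X(0,\gamma_t\omega)$, where $\{\gamma_t,\ t\in\R^m\}$ is a jointly measurable measure preserving group on a standard probability space. An \emph{ergodic field} will mean such a field with an ergodic group and with $0<\sigma^2:=\Var X(0)<\infty$. Put
$$X_0:=X(0)-\mu,\qquad S(T):=\int_T(X(t)-\mu)\,dt,\qquad M(T):=\mu+\frac{S(T)}{\la(T)}.$$

By Stone's theorem, the operators $U_tF:=F\circ\gamma_t$ on $L^2(P)$ have the form $e^{it\cdot D}$. So $b(D)$ is defined for each bounded Borel function $b$ on $\R^m$, and $\|b(D)F\|_2^2=\int|b|^2d\rho_F$, where $\rho_F$ is the spectral measure of $F$. If $b(\xi)=\int\check b(t)e^{it\cdot\xi}dt$ with $\check b\in L^1$, then $b(D)=\int\check b(t)U_t\,dt$ is also bounded on $L^\infty(P)$.

\subsection{Notation}
$\bullet$ $\xi=(\xi',\xi_m)\in\R^d\times\R$; $e_m$ is the last basis vector; $\langle j\rangle:=1+|j|$.

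\noindent$\bullet$ $\|\cdot\|_p$ is the norm of $L^p(P)$.

\noindent$\bullet$ $c,C$ are positive constants which may change from line to line. They may depend on the field and on fixed auxiliary functions, but not on $r$, $R$ or $T$.

\section{Randomization on round windows}\label{rand}
A \emph{rule} is a nondecreasing unbounded function $k:[1,\infty)\to\N$. Let $r_n$ be nondecreasing, $r_n\to\infty$, $T_n\in\K_{r_n}$ and $k_n:=k(r_n)$. Let $\tau_{n,1},\dots,\tau_{n,k_n}$ be uniform on $T_n$, independent of each other and of $X$. Put
$$Z_n:=\frac1{\sigma\sqrt{k_n}}\sum_{i=1}^{k_n}(X(\tau_{n,i})-\mu).$$

\begin{definition}
A rule is \emph{admissible} for an ergodic field $X$ if $Z_n\Rightarrow N(0,1)$ for all such sequences $r_n,T_n$. It is \emph{a.s.\ admissible} if, for each such choice, this convergence holds conditionally on $X$ with probability 1.
\end{definition}

\begin{lemma}\label{adm}
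A rule $k$ is admissible if and only if, for each $c>0$,
$$\sup_{T\in\K_r}P\{k(r)^{1/2}|M(T)-\mu|>c\}\to0\qquad(r\to\infty).$$
If $k$ is a.s.\ admissible, then \eqref{cond} holds a.s.\ for each choice of $r_n,T_n$.
\end{lemma}
\begin{proof}
The pointwise ergodic theorem holds along $T_n$. Indeed, $T_n$ fills a fixed fraction of $B_{4r_n}$, so Wiener's maximal inequality applies, and $\la(T_n\triangle(T_n+t))=o(\la(T_n))$ for each $t$. Let $a_n:=\sqrt{k_n}(M(T_n)-\mu)/\sigma$. For such sequences, Theorem 1 of \cite{DT} states that $Z_n-a_n\Rightarrow N(0,1)$ conditionally on $X$, with probability 1. Hence, a.s.,
$$E[e^{isZ_n}\mid X]-e^{-s^2/2}e^{isa_n}\to0\qquad\text{for all }s.$$
So conditional convergence of $Z_n$ to $N(0,1)$ is equivalent to $a_n\to0$ a.s. Taking expectations, we see that unconditional convergence is equivalent to $a_n\to0$ in probability.
\end{proof}

\section{A square function estimate over all scales}\label{square}
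Write $q\in C_c^\infty(\R^{2m})$ as $q(\xi,\eta)=\iint\check q(x,y)e^{i(x\cdot\xi-y\cdot\eta)}dx\,dy$ and define
$$\Pi_qF:=\iint\check q(x,y)\,U_xF\,\overline{U_yF}\,dx\,dy.$$
If $q=b_0(\xi-\eta)b_1(\xi)\overline{b_2(\eta)}$ with $b_i\in C_c^\infty$, then
$$\Pi_qF=b_0(D)\big[b_1(D)F\cdot\overline{b_2(D)F}\big].$$
In particular, the product in brackets has its spectrum in $\operatorname{supp}b_1-\operatorname{supp}b_2$. The next lemma is a form of the classical square function inequality for congruent cubes.

\begin{lemma}\label{bil}
Let $L>0$. If $q$ is supported in $\{|\xi-\eta|\le C_0/L\}$ and its derivatives of each order $i\le2m+1$ are bounded by $L^i$, then $\|\Pi_qF\|_2\le C(m,C_0)\|F\|_4^2$.
\end{lemma}
\begin{proof}
Rescaling the group, we may take $L=1$. Choose a real $\psi\in C_c^\infty((-1,1)^m)$ with $\sum_{n\in\Z^m}\psi(\cdot-n)=1$. Put $F_n:=\psi(D-n)F$ and $H:=(\sum|F_n|^2)^{1/2}$. Up to a constant factor, the $F_n$ are the Fourier coefficients of the $2\pi$-periodization of $x\mapsto\check\psi(x)U_xF$. By the Parseval and Cauchy--Schwarz relations, $H^2\le C\int|\check\psi(x)||U_xF|^2dx$. Hence $\|H\|_4\le C\|F\|_4$.

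In $q=\sum_{n,n'}q\,\psi(\xi-n)\psi(\eta-n')$ only terms with $|n-n'|\le C$ occur. On the support of each term, $q$ is the sum of a $2\pi$-periodic Fourier series with coefficients $O((1+|j|+|j'|)^{-2m-1})$. Therefore
$$|\Pi_qF|\le C\sum_{j,j'\in\Z^m}(1+|j|+|j'|)^{-2m-1}\,U_jH\cdot U_{j'}H,$$
and the lemma follows.
\end{proof}

Fix $\alpha\in C_c^\infty(\R^d)$, $a\in C_c^\infty(\{\xi_m\ne0\})$ and $W\in L^\infty(P)$. For $r\ge1$, $\theta\in r^{-1/2}\Z^d$ and a symmetric $d\times d$ matrix $A$, put
\begin{gather}
f_\theta:=\alpha\big(\sqrt r\,(D'/D_m-\theta)\big)a(D)W,\qquad
z(\theta):=r\big(A\theta,\,-\tfrac12\theta\cdot A\theta\big),\nonumber\\
\Sigma_{r,A}:=\sum_{|\theta|\le1}U_{z(\theta)}|f_\theta|^2.\label{Sigma}
\end{gather}
Let $\Av_r$ be the average of $U_t$ over $t\in B_{r/4}$.

\begin{proposition}\label{key}
Let $\mathcal E(r):=\int_{|A-I|\le1}\|\Sigma_{r,A}\|_2^2\,dA$. For $R\ge2$,
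\begin{equation}\label{keyeq}
\mathcal E(R)\le C\log R\qquad\text{and}\qquad\int_1^R\mathcal E(r)\frac{dr}r\le C\log R.
\end{equation}
Moreover, $\|\Av_r\Sigma_{r,I}\|_2\le C$.
\end{proposition}

The second inequality in \eqref{keyeq} is the essential one: the logarithm lost at a single scale disappears on average over the scales.

\begin{proof}
Choose $b_0\in C_c^\infty$ with $\check b_0\ge0$ everywhere and $\check b_0\ge1$ on $B_2$. Then $\Av_r\Sigma_{r,I}\le Cb_0(rD)\sum_{|\theta|\le1}|f_\theta|^2$, and the last assertion follows from Lemma \ref{bil} with $L=r$, $F=W$.

To prove \eqref{keyeq} we first enlarge $\Sigma_{r,A}$. Normalize $\alpha$ so that $N:=\sum_n|\alpha(\cdot-n)|^2\le\frac12$. Replace $\alpha$ by the $\mathbb C^2$-valued function $(\alpha,\alpha_0\sqrt{1-N})$, where $\alpha_0\in C_c^\infty$ is real and $\sum_n\alpha_0(\cdot-n)^2=1$. Now
\begin{equation}\label{unity}
\sum_{n\in\Z^d}|\alpha(\cdot-n)|^2=1.
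\end{equation}
Also replace the restriction $|\theta|\le1$ by a weight $\chi\in C_c^\infty(B_2)$ with $\chi\ge\1_{B_1}$. Fix a Schwartz function $w\ge\1_{\{|A-I|\le1\}}$ on the symmetric matrices whose Fourier transform has compact support. Write $g_\theta:=|f_\theta|^2$.

\medskip
{\bf Step 1. Orthogonality in $A$.} For a frequency $\zeta$, put
$$u(\theta):=\zeta'-\zeta_m\theta,\qquad \kappa(\theta):=\big(1+r^2|u(\theta)|^2+r|\zeta_m|\big)^{1/2}.$$
On the spectrum of $g_\theta$ we have $\kappa(\theta)\le C\sqrt r$. Take $\theta_1,\theta_2\in B_2$, and write $u_i,\kappa_i$ for the corresponding values. Then
\begin{equation}\label{phase}
\zeta\cdot(z(\theta_1)-z(\theta_2))=\tfrac r2(u_1+u_2)\cdot A(\theta_1-\theta_2).
\end{equation}
The linear form $A\mapsto x\cdot Ay$ on symmetric matrices has norm at least $c|x||y|$. So the functions $e^{i\zeta\cdot z(\theta_1)}$ and $e^{i\zeta\cdot z(\theta_2)}$ are orthogonal in $L^2(w\,dA)$ unless
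\begin{equation}\label{res}
|u_1+u_2|\,|\theta_1-\theta_2|\le C/r.
\end{equation}
We claim that \eqref{res} implies $\kappa_1\asymp\kappa_2$, and that $\theta_2$ lies within $C/\kappa_1$ of $\theta_1$ or, if $\zeta_m\ne0$, of its mirror image $\theta_1^*:=2\zeta'/\zeta_m-\theta_1$. Note that
$$u_1-u_2=\zeta_m(\theta_2-\theta_1),\qquad u_1+u_2=\zeta_m(\theta_1^*-\theta_2).$$
The first identity gives $|\kappa_1^2-\kappa_2^2|\le Cr|\zeta_m|\le C\min(\kappa_1^2,\kappa_2^2)$, so $\kappa_1\asymp\kappa_2$. The second part of the claim is trivial if $\kappa_1^2\le3$. If $r|\zeta_m|\ge\kappa_1^2/3$, it follows from $|\theta_2-\theta_1^*||\theta_2-\theta_1|\le C/\kappa_1^2$. In the remaining case $r|u_1|\ge\kappa_1/\sqrt3$. If $|u_1+u_2|\ge|u_1|$, then \eqref{res} gives $|\theta_2-\theta_1|\le C/\kappa_1$. Otherwise $|u_1-u_2|\ge|u_1|$; since the left side of \eqref{res} equals $|u_1-u_2||\theta_2-\theta_1^*|$, we get $|\theta_2-\theta_1^*|\le C/\kappa_1$.

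Choose $\beta\in C_c^\infty((\frac12,2))$ with $\sum_{K=1,2,4,\dots}\beta(x/K)=1$ for $x\ge1$, and $\psi\in C_c^\infty((-1,1)^d)$ with $\sum_{l\in\Z^d}\psi(\cdot-l)=1$. For $\iota=(K,l)$ put
$$b_\iota(\theta,\zeta):=\chi(\theta)\psi(K\theta-l)\beta(\kappa(\theta)/K)e^{i\zeta\cdot z(\theta)},\qquad
\Sigma^\iota:=\sum_\theta b_\iota(\theta,D)g_\theta.$$
Then $\Sigma_{r,A}=\sum_\iota\Sigma^\iota$. Here and below the sums are over $K\le C\sqrt r$, $|l|\le CK$.

Let $N_{\iota\iota'}$ be the set of $\zeta$ for which \eqref{res} holds for some lattice points with $b_\iota(\theta_1,\zeta)b_{\iota'}(\theta_2,\zeta)\ne0$. The integral $\int\langle\Sigma^\iota,\Sigma^{\iota'}\rangle w\,dA$ does not change if $\1_{N_{\iota\iota'}}(D)$ is applied to both factors. By the claim, $\sum_{\iota'}\1_{N_{\iota\iota'}}\le C$. Hence
\begin{equation}\label{orth}
\mathcal E(r)\le C\sum_\iota\int\|\Sigma^\iota\|_2^2\,w\,dA.
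\end{equation}

{\bf Step 2. Removal of the phases.} Fix $\iota$ and introduce
$$L:=r/K^2\ge c,\qquad v:=K\theta-l,\qquad\tilde\zeta:=(K\zeta'-\zeta_ml,\ \zeta_m).$$
By the definition of $\kappa$ and by \eqref{phase},
\begin{gather*}
\kappa^2/K^2=K^{-2}+L^2|\tilde\zeta'-\tilde\zeta_mv|^2+L|\tilde\zeta_m|,\\
\zeta\cdot(z(\theta)-z(l/K))=L(\tilde\zeta'-\tfrac12\tilde\zeta_mv)\cdot Av.
\end{gather*}
Thus $b_\iota(\theta,\zeta)$ vanishes for all $\theta\in\R^d$ unless $\zeta\in\Gamma_{r,\iota}$, where
$$\Gamma_{r,\iota}:=\{c\le L|\tilde\zeta|\le C\}\ \ (K\ge4),\qquad\Gamma_{r,\iota}:=\{L|\tilde\zeta|\le C\}\ \ (K\le2).$$
On this set the $v$-derivatives of $b_\iota$ of order $N$ are $O((1+|A|)^N)$. Let $\psi_0\in C_c^\infty((-2,2)^d)$ equal 1 on $[-1,1]^d$, and let $\psi_j(v):=\psi_0(v)e^{ij\cdot v}$. Expansion in a Fourier series gives, for every $N$,
$$b_\iota=\sum_{j\in\Z^d}c_j(\zeta)\psi_j(v),\qquad |c_j|\le C_N(1+|A|)^N\langle j\rangle^{-N}\1_{\Gamma_{r,\iota}}.$$
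Since $w$ decreases rapidly, \eqref{orth} yields, for every $N$,
\begin{equation}\label{G}
\mathcal E(r)\le C_N\sum_j\langle j\rangle^{-N}\sum_\iota\|\1_{\Gamma_{r,\iota}}(D)G_{r,\iota,j}\|_2^2,
\end{equation}
where $G_{r,\iota,j}:=\sum_\theta\psi_j(K\theta-l)g_\theta$.

\medskip
{\bf Step 3. Removal of the dependence on $r$.} The variable $\tilde\xi$ is the frequency variable of the reparametrized group $t\mapsto U_{(Kt',\,t_m-l\cdot t')}$, with which we work in this step. Put $v(\xi):=\tilde\xi'/\tilde\xi_m$ and $v_\theta:=K\theta-l$. The multiplier defining $f_\theta$ is $\alpha_\theta a$, where
$$\alpha_\theta(\xi):=\alpha\big(\sqrt L\,(v(\xi)-v_\theta)\big).$$
Let $\psi^*\in C_c^\infty(\R^d)$ equal 1 on a large fixed ball, and put
$$F_\iota:=\psi^*(v(D))a(D)W,\qquad G_{\iota,j}:=\psi_j(v(D))F_\iota\cdot\overline{F_\iota}.$$
These random variables do not depend on $r$. As $L\ge c$, we have $f_\theta=\alpha_\theta(D)F_\iota$ whenever $\psi_j(v_\theta)\ne0$. In the variable $\tilde\xi$, the function $\psi^*(v(\xi))a(\xi)$ has uniformly bounded derivatives, because $|l|\le CK$. It is supported in a fixed compact subset of $\{\tilde\xi_m\ne0\}$. Consequently,
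\begin{equation}\label{F}
\|F_\iota\|_\infty\le C,\qquad\|G_{\iota,j}\|_2\le C\|F_\iota\|_2,\qquad\sum_l\|F_{(K,l)}\|_2^2\le C.
\end{equation}
The last bound holds because, for fixed $K$, the supports of these multipliers have bounded overlap in the variable $\xi$.

Let $a_1\in C_c^\infty(\{\tilde\xi_m\ne0\})$ be real and equal to 1 on that compact set. Then $G_{r,\iota,j}-G_{\iota,j}=\Pi_qF_\iota$, where
$$q:=a_1(\tilde\xi)a_1(\tilde\eta)\Big[\sum_\theta\psi_j(v_\theta)\,\alpha_\theta(\xi)\cdot\overline{\alpha_\theta(\eta)}-\psi_j(v(\xi))\Big].$$
By \eqref{unity}, $q=O(\langle j\rangle L^{-1/2})$ on the diagonal $\xi=\eta$. The derivatives of $q$ of order $i\ge1$ in $(\tilde\xi,\tilde\eta)$ are $O(\langle j\rangle^iL^{i/2})$. So $q=O(\langle j\rangle L^{-1/2})$ also for $|\tilde\xi-\tilde\eta|\le C/L$.

Let $b_0\in C_c^\infty$ equal 1 on a large fixed ball. It follows that the derivatives of $b_0(L(\tilde\xi-\tilde\eta))q$ of order $0\le i\le2m+1$ are $O(\langle j\rangle^{2m+1}L^{i-1/2})$. Lemma \ref{bil} and \eqref{F} give
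\begin{equation}\label{err}
\|\1_{\Gamma_{r,\iota}}(D)(G_{r,\iota,j}-G_{\iota,j})\|_2^2\le C\langle j\rangle^{4m+2}\,\frac{K^2}r\,\|F_\iota\|_2^2.
\end{equation}

{\bf Step 4. Summation.} By \eqref{F} and \eqref{err}, each $K$ contributes $O(1)$ to \eqref{G}. This proves the first inequality in \eqref{keyeq}.

Now integrate \eqref{G} against $dr/r$ over $[1,R]$. If $K\ge4$, then $\int\1_{\Gamma_{r,\iota}}(\zeta)\,dr/r\le C$ for each $\zeta$. Since $G_{\iota,j}$ does not depend on $r$,
$$\sum_l\int\|\1_{\Gamma_{r,\iota}}(D)G_{\iota,j}\|_2^2\,\frac{dr}r\le C\sum_l\|G_{\iota,j}\|_2^2\le C.$$
The errors \eqref{err} are integrated over $r\ge cK^2$, and $\int_{cK^2}^\infty K^2r^{-2}dr\le C$. So each of the $O(\log R)$ values $K\ge4$ contributes $O(1)$ even after integration. The values $K=1,2$ contribute $O(\log R)$.
\end{proof}

\section{Bounds for the size of the randomized sample}\label{bounds}
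\subsection{On the largest rate in the ergodic theorem}
Ergodic averages may converge arbitrarily slowly \cite{Kr}, but over round windows they cannot converge arbitrarily fast in mean square. Beck \cite{Be} proved a mean square lower bound of order $r^{m-1}$ for the discrepancy of point sets in balls, on average over the radii. Bj\"orklund and Byl\'ehn \cite[Theorem 1.1]{BB} obtained this order, along a sequence of radii, for the variances of stationary random measures; see also \cite[\S2.3]{LR}. Podvigin \cite{Po} showed that $r^{-(m+1)}$ is the fastest power decay of $\Var M(rT)$ for a smooth convex body $T$ of positive curvature, and described the spectral measures which attain it.

These results limit the variance criterion $k_n\Var M(T_n)\to0$ of \cite[Appendix A, Note 6]{DT}. They use only the spectral measure, and they give no necessary condition for \eqref{cond} in probability. We know of no earlier bound in probability at this order.

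We borrow several ideas. Adding or omitting many small caps of a convex body is Schmidt's device \cite{Sch}. Proposition \ref{key} is a relative of C\'ordoba's $L^2$ Kakeya estimate \cite{Co}, and the frequency decomposition in its Step 1 is modeled on Lemma 1.4 of Guth, Wang and Zhang \cite{GWZ}; what we add is the summation over scales without loss. The example arranges waves along a Besicovitch configuration, as Fefferman did \cite{Fe}. We analyze it by critical percolation on a tree, following Peres and Solomyak \cite{PS} and Bateman and Katz \cite{BK}. Generic fluctuations of point processes are studied in \cite{Bj}.

\subsection{Main results of this section}\label{main}
For $c>0$ put
$$p_c(r):=\sup_{T\in\K_r}P\{|M(T)-\mu|>c\,r^{-(m+1)/2}\}.$$
As $\K_r=r\K_1$, this function is lower semicontinuous in $r$. The first theorem says that its harmonic mean over the scales is bounded away from zero.

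\begin{theorem}\label{lower}
For every ergodic field there are $c,C>0$ and $r_0\ge2$ such that
\begin{equation}\label{harm}
\int_{r_0}^R\frac1{p_c(r)}\,\frac{dr}r\le C\log R\qquad(R\ge r_0).
\end{equation}
Moreover, for every $r\ge r_0$,
\begin{gather}
p_c(r)\ge\frac1{C\log r},\qquad\sup_{T\in\K_r}\Var M(T)\ge c\,r^{-(m+1)},\label{single}\\
P\Big\{\sup_{T\in\K_r}|M(T)-\mu|>c\,r^{-(m+1)/2}\Big\}\ge\frac1C.\label{sup}
\end{gather}
\end{theorem}

The second theorem shows that $1/p$ in \eqref{harm} cannot be replaced by any function of faster growth, and that the order $r^{-(m+1)/2}$ can be beaten in probability.

\begin{theorem}\label{example}
Let $\var(r)\to0$ as $r\to\infty$. Let $\Psi:[0,1]\to[0,\infty]$ be nonincreasing, with $p\Psi(p)\to\infty$ as $p\downarrow0$. There is an ergodic field with Lipschitz sample functions, $|X|\le1$ and $\mu=0$, such that:

a) for all $c,r_0>0$,
$$\limsup_{R\to\infty}\frac1{\log R}\int_{r_0}^R\Psi(p_c(r))\,\frac{dr}r=\infty;$$

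b) for some sequence $R_j\to\infty$,
$$\sup_{r\ge R_j}\ \sup_{T\in\K_r}P\big\{|M(T)|>R_j^{-(m+1)/2-\var(R_j)}\big\}\to0.$$
\end{theorem}

Recall that a set $J\subset[1,\infty)$ has logarithmic density zero if $\int_{J\cap[1,R]}dr/r=o(\log R)$.

\begin{theorem}\label{clt}
a) There is a bounded ergodic field for which every rule $k(r)=o(r^{m+1})$ is admissible.

b) If $k$ is admissible for some ergodic field, then for each $b>0$ the set $\{r:k(r)\ge br^{m+1}\}$ has logarithmic density zero. In particular, $k(r)\le r^{m+1+o(1)}$.

c) For every function $\var(r)\to0$ there are a bounded ergodic field and a rule $k$, admissible for it, such that $k(R_j)\ge R_j^{m+1+\var(R_j)}$ for some $R_j\to\infty$.

d) If, for some ergodic field, $k$ is a.s.\ admissible or satisfies the variance criterion $k(r)\sup_{T\in\K_r}\Var M(T)\to0$, then $k(r)=o(r^{m+1})$.
\end{theorem}

For instance, \emph{in the plane no ergodic field admits $\lceil r^3\rceil$ observations. Yet some bounded field admits a rule which exceeds $r^3\exp\sqrt{\log r}$ at arbitrarily large radii.}

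\subsection{The lower bound}
\begin{proof}[Proof of Theorem \ref{lower}]
By ergodicity, the nonzero measure $\rho_{X_0}$ has no atom at $0$. We rotate the coordinates so that its support contains $s_0e_m$ with $s_0>0$. Below, $r$ is large.

\medskip
{\bf Step 1. The windows.} Fix a small $\delta>0$ and a function $\chi\in C_c^\infty(\R^d)$ which equals 1 on $B_1$ and vanishes outside $B_2$. Let $\varphi\ge0$ be a nonzero smooth function supported in $B_{1/6}\subset\R^d$, with $\|\varphi\|_{C^2}\le\delta$. Define
$$\Phi(\eta,s):=\int_{\R^d}\int_0^{\varphi(v)}e^{i\eta\cdot v+is(u-|v|^2/2)}\,du\,dv.$$
We take the support and height of $\varphi$ so small that $|\Phi|\ge\Phi(0)/2$ on the ball of radius $2s_0\sqrt m$.

Let $\Theta_r:=\{\theta\in r^{-1/2}\Z^d:|\theta|\le\delta/2\}$. Take a subset $\Theta\subset\Theta_r$ and a symmetric matrix $A$ with $|A-I|\le\delta$. The upper half of $\partial B_r$ is the graph of $h_0(y)=\sqrt{r^2-|y|^2}$. Let $T(A,\Theta)$ be the body obtained from $B_r$ when $h_0$ is replaced by
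\begin{multline*}
h(y):=h_0(y)+\chi\Big(\frac y{\delta r}\Big)\Big[r-\frac{y\cdot A^{-1}y}{2r}-h_0(y)\Big]\\
+\frac12\sum_{\theta\in\Theta_r}\chi(6v_\theta)\,v_\theta\cdot(A^{-1}-I)v_\theta+\sum_{\theta\in\Theta}\varphi(v_\theta),
\end{multline*}
where now $v_\theta:=(y-rA\theta)/\sqrt r$. The sets $\{|v_\theta|\le1/3\}$ are disjoint and lie in $\{|y|\le\delta r\}$. Hence $|\nabla^i(h-h_0)|\le C\delta r^{1-i}$ for $i=0,1,2$. For small $\delta$ it follows that
$$B_{r/2}\subset T(A,\Theta)\in\K_r.$$

On $\{|v_\theta|\le1/6\}$ we have
$$h=r-\tfrac r2\,\theta\cdot A\theta-\sqrt r\,\theta\cdot v_\theta-\tfrac12|v_\theta|^2+\1_\Theta(\theta)\varphi(v_\theta).$$
Therefore, with $\Phi_\theta(\xi):=\Phi(\sqrt r(\xi'-\xi_m\theta),\xi_m)$,
\begin{equation}\label{caps}
S(T(A,\Theta))=S(T(A,\emptyset))+r^{d/2}\,U_{re_m}\sum_{\theta\in\Theta}U_{z(\theta)}\Phi_\theta(D)X_0.
\end{equation}
Introduce the sublinear operator
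$$\G F=\G_{r,A}F:=\Big(\sum_{\theta\in\Theta_r}|U_{z(\theta)}\Phi_\theta(D)F|^2\Big)^{1/2}.$$
It commutes with every $U_t$, and $\|\G F\|_2^2=\int\phi_r\,d\rho_F$, where $\phi_r:=\sum_{\theta\in\Theta_r}|\Phi_\theta|^2$.

\medskip
{\bf Step 2. Second moments.} Integration by parts in $v$ gives
$$|\Phi(\eta,s)|\le C_N\Big(1+\frac{|\eta|}{1+|s|}\Big)^{-N}\qquad(N\ge0).$$
The points $\sqrt r(\xi'-\xi_m\theta)$ lie in a translate of $\xi_m\Z^d$, so $\phi_r(\xi)\le C(1+|\xi_m|^{-d})$. If $|\xi'|>|\xi_m|$, then $|\xi'-\xi_m\theta|\ge|\xi|/2$, so $\phi_r(\xi)\le C_Nr^{d/2}(\sqrt r\min(1,|\xi|))^{-2N}$. Using $N=d/2$ and $N=d$, we get
\begin{equation}\label{phi}
\phi_r(\xi)\le C(1+|\xi|^{-d})\ \text{ for all }\xi\ne0,\qquad\phi_r(\xi)\to0\ \text{ if }|\xi'|>|\xi_m|.
\end{equation}
On the other hand, let $|\xi_m-s_0|<s_0/2$ and $|\xi'/\xi_m|<\delta/4$. The term with $\theta$ nearest to $\xi'/\xi_m$ shows that $\phi_r(\xi)\ge\Phi(0)^2/4$.

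To remove the singularity in \eqref{phi}, put
$$Y:=(U_{t_0}-1)^dX_0,\qquad t_0:=\pi e_m/s_0.$$
Then $d\rho_Y=|e^{it_0\cdot\xi}-1|^{2d}d\rho_{X_0}$. So $\int(1+|\xi|^{-d})\,d\rho_Y<\infty$, and $s_0e_m\in\operatorname{supp}\rho_Y$. Hence there is $b>0$ such that, for all large $r$ and all $A$,
\begin{equation}\label{Y}
\|\G Y\|_2\ge4b,\qquad\G Y\le\sum_{i=0}^d\binom di U_{it_0}\G X_0.
\end{equation}

{\bf Step 3. From moments to probabilities.} We claim that for large $r$
\begin{equation}\label{split}
\G Y\le H+H',\qquad\|H'\|_2\le b,\qquad H=\sum_{i=1}^{i_0}(\Sigma^{(i)}_{r,A})^{1/2}.
\end{equation}
Here each $\Sigma^{(i)}$ is of the form \eqref{Sigma}; its data $\alpha,a,W$ and the number $i_0$ do not depend on $r$ or $A$.

Indeed, by \eqref{phi} and dominated convergence, there is $a\in C_c^\infty(\{\xi_m\ne0\})$ with $\|\G(1-a(D))Y\|_2\le b/3$ for large $r$. The operators $\G a(D)$ are uniformly bounded on $L^2$, so there is $W\in L^\infty$ with $\|\G a(D)(Y-W)\|_2\le b/3$.

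Let $s$ range over the compact set of values of $\xi_m$ on $\operatorname{supp}a$. The function $(1+|v|^2)^d\Phi(sv,s)$ is continuous and vanishes at infinity. By the Stone--Weierstrass theorem, for any $\delta'>0$ there is a finite sum with smooth compactly supported factors such that
$$\Big|\Phi(sv,s)-\sum_i\alpha_i(v)\beta_i(s)\Big|\le\delta'(1+|v|^2)^{-d}.$$
Substitute $s=\xi_m$ and $v=\sqrt r(\xi'/\xi_m-\theta)$. The resulting error in $\G a(D)W$ has $L^2$ norm at most $C\delta'$, which we make less than $b/3$. This proves \eqref{split}, with the data $\alpha_i$, $\beta_i(\xi_m)a(\xi)$, $W$.

By \eqref{Y}, \eqref{split} and H\"older's inequality,
\begin{equation}\label{holder}
4b\le b+\|\1_{\{\G Y>b\}}\G Y\|_2\le2b+\|H\|_4\,P\{\G Y>b\}^{1/4}.
\end{equation}
Also $P\{\G Y>b\}\le(d+1)P\{\G X_0>2^{-d}b\}$, by \eqref{Y}. Thus
\begin{equation}\label{inv}
\frac1{P\{\G_{r,A}X_0>2^{-d}b\}}\le C\sum_i\|\Sigma^{(i)}_{r,A}\|_2^2.
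\end{equation}

{\bf Step 4. Random caps.} Choose $\Theta$ uniformly among the subsets of $\Theta_r$, and write $S=S(T(A,\Theta))$. For a fixed sample function, \eqref{caps} is a constant plus a real Rademacher sum. Hence
\begin{equation}\label{rad}
E_\Theta S^2\ge\tfrac14r^d\,(U_{re_m}\G X_0)^2,\qquad E_\Theta S^4\le3(E_\Theta S^2)^2.
\end{equation}
By the Paley--Zygmund inequality, $|S|\ge\frac14r^{d/2}U_{re_m}\G X_0$ with $\Theta$-probability at least $3/16$. By Fubini's theorem there is a nonrandom $\Theta$ with
$$P\{|S|>2^{-d-2}b\,r^{d/2}\}\ge\tfrac3{16}P\{\G X_0>2^{-d}b\}.$$
Since $d/2-m=-(m+1)/2$, for small $c$ the number $1/p_c(r)$ is at most a constant times the right side of \eqref{inv}, for every $A$. Average over $|A-I|\le\delta$ and apply Proposition \ref{key}. This gives \eqref{harm} and the first inequality in \eqref{single}. The second one follows from \eqref{rad} and \eqref{Y}.

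It remains to prove \eqref{sup}. Take $A=I$ and put $S^*:=\sup_{T\in\K_r}|S(T)|$. The functions $S$ and $M$ are a.s.\ continuous in the Hausdorff metric, so suprema over $\K_r$ may be taken over a countable dense subset. For $|t|\le r/2$ we have $T(I,\Theta)+t\in\K_r$. By \eqref{rad} and \eqref{Y},
$$U_{re_m}\overline\G\le2^{d+1}r^{-d/2}S^*,\qquad\text{where }\ \overline\G:=(\Av_r[(\G Y)^2])^{1/2}.$$
Define $\overline H$ and $\overline{H'}$ in the same way. Then $\|\overline\G\|_2\ge4b$, $\overline\G\le\overline H+\overline{H'}$ and $\|\overline{H'}\|_2\le b$. The last assertion of Proposition \ref{key} gives $\|\overline H\|_4\le C$. As in \eqref{holder}, $P\{\overline\G>b\}\ge1/C$, and \eqref{sup} follows.
\end{proof}

\subsection{The example}
Let $\mathcal X$ be the compact space of 1-Lipschitz functions $\R^m\to[-1,1]$, with locally uniform convergence. Let $\mathcal P$ be the set of shift invariant laws on $\mathcal X$ with mean zero. It is convex, and compact metrizable in the weak topology. We shall prove that Theorem \ref{example} holds for a residual set of laws in $\mathcal P$. Put
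$$\Delta_\nu(R,\eta):=\sup_{r\ge R}\ \sup_{T\in\K_r}E_\nu\min\big(1,|M(T)|/\eta\big).$$

\begin{lemma}\label{usc}
The function $\nu\mapsto\Delta_\nu(R,\eta)$ is upper semicontinuous at each ergodic $\nu\in\mathcal P$.
\end{lemma}
\begin{proof}
For $T\in\K_r$ we have $\la(T\triangle(T+t))\le C|t|r^d$. Averaging over $t\in B_h$, we find that for all $\nu'\in\mathcal P$
$$E_{\nu'}|M(T)|\le E_{\nu'}|M(B_h)|+Ch/r.$$
Given $\delta>0$, choose $h$ by the ergodic theorem so that $E_\nu|M(B_h)|<\delta\eta$, and then $R'$ with $Ch/R'<\delta\eta$. For $\nu'$ near $\nu$, the supremum over $r\ge R'$ is at most $2\delta$. The functionals $M(T)$ with $r\le R'$ are equicontinuous on $\mathcal X$, so the supremum over these $r$ is continuous in $\nu'$.
\end{proof}

Call a real homogeneous field $V(t)=\sum_{\xi\in\Xi}c_\xi e^{i\xi\cdot t}$ a \emph{crystal} if $\Xi=-\Xi$ is a finite nonrandom subset of $\R^m\setminus\{0\}$, $|V|\le1$, and $|\nabla V|$ is bounded by a constant less than 1. By homogeneity, the $c_\xi$ are centered and orthogonal, and $\sum E|c_\xi|^2\le1$.

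\begin{lemma}\label{dense}
The laws of crystals are dense in $\mathcal P$.
\end{lemma}
\begin{proof}
Let $\nu\in\mathcal P$ and $\delta>0$. Take $\chi\in C_c^\infty((0,1)^m)$, $0\le\chi\le1$, equal to 1 on $[\delta,1-\delta]^m$. Divide a cube of side $NL$ into $N^m$ cubes of side $L$. Fill them with independent samples of $\nu$, each multiplied by the rescaled function $\chi$. Extend periodically, apply a uniform random shift, and convolve with a Fej\'er kernel.

The constant term of the resulting trigonometric polynomial has mean zero and variance at most $N^{-m}$. If its modulus exceeds $\delta$, replace the polynomial by $0$. Otherwise subtract this term and multiply by $1-\delta$. For large $L$ the result is a crystal. Its law is as close to $\nu$ as we wish if we choose, in this order, $\delta$ small, then $L$, $N$ and the order of the kernel large.
\end{proof}

\begin{proposition}\label{poly}
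Put $\beta_n:=1/((6n+6)(m+2))$. For each nonempty open $\mathcal O\subset\mathcal P$ there is $C_{\mathcal O}>0$ with the following property. For every $n\in\N$ there are arbitrarily large $R$ for which some ergodic $\nu\in\mathcal O$ satisfies
$$\Delta_\nu\big(R,R^{-(m+1)/2-\beta_n}\big)\le C_{\mathcal O}/n.$$
\end{proposition}

We shall cut the space into grains and fill each grain with a slightly rotated crystal. A grain affects $S(T)$ appreciably only if $\partial T$ crosses it nearly perpendicularly to one of its frequencies. The rotations are chosen so that, with high probability, there is no such grain.

\begin{proof}
{\bf Step 1. Construction.} Take a crystal $V$ with law in $\mathcal O$. Since $m\ge2$, there is a skew-symmetric matrix $J$ with $J\xi\ne0$ for all $\xi\in\Xi$. Fix $n$, let $\Lambda$ be a large integer, and put
$$\ell:=\Lambda^{6n+6},\quad R:=\ell^{m+2},\quad L_j:=R\Lambda^{-3j-1}\ (1\le j\le n),\quad\eta:=R^{-(m+1)/2}/\Lambda.$$
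Thus $\eta=R^{-(m+1)/2-\beta_n}$. For a word $w\in\{0,1\}^j$ define the rotation
$$O_w:=\exp\Big(J\sum_{i\le j}w_i\Lambda^{-3i}\Big).$$

Consider nested cubic grids of sides $L_1>\dots>L_n>\ell$, all shifted by one vector uniform on $[0,L_1]^m$. The cubes of side $\ell$ are the \emph{grains}. Give each cube of side $L_j$, $1\le j\le n$, an independent fair bit. The bits of the $n$ cubes containing a grain $Q$ form a word $w(Q)$. Let $t_Q$ be the lowest corner of $Q$, and let $V_Q$ be independent copies of $V$, independent also of the shift and the bits. With $\chi$ as in Lemma \ref{dense} and $\chi_Q(t):=\chi((t-t_Q)/\ell)$, put
$$X(t):=\sum_Q\chi_Q(t)\,V_Q\big(O_{w(Q)}^{-1}(t-t_Q)\big).$$

For large $\Lambda$ the law $\nu$ of $X$ belongs to $\mathcal P$. It is ergodic, being a factor of the suspension of a Bernoulli action of $\Z^m$. If $\delta$ is small and $\Lambda$ is large, a given bounded set lies, with probability close to 1, in a region where some $\chi_Q$ equals 1. There $X$ is a copy of $V$ rotated through an angle $O(\Lambda^{-3})$. So we can fix $\chi$ such that $\nu\in\mathcal O$ for all large $\Lambda$.

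Below, $r\ge R$ and $T\in\K_r$. The constants do not depend on $\Lambda$, and $o(\cdot)$ refers to $\Lambda\to\infty$, uniformly in $r$ and $T$.

\medskip
{\bf Step 2. The contribution of a grain.} Let $\mathcal A$ be the $\sigma$-field generated by the shift and the bits. Put $I_Q(\xi):=\int_T\chi_Q(t)e^{i\xi\cdot t}dt$. Given $\mathcal A$, the contributions of the grains are independent and centered, so
\begin{equation}\label{condvar}
E[M(T)^2\mid\mathcal A]\le Cr^{-2m}\sum_{\xi\in\Xi}\sum_Q|I_Q(O_{w(Q)}\xi)|^2.
\end{equation}
Let $\xi$ be any rotation of an element of $\Xi$. If $Q\subset T$, then $|I_Q(\xi)|\le C/R$, since $\hat\chi$ decreases rapidly.

If the closed grain $Q$ meets $\partial T$, let $y_Q$ be the lexicographically first point of $Q\cap\partial T$. Let $\mathbf n_Q$ be the outer normal there, and let $\xi^\perp$ be the component of $\xi$ orthogonal to $\mathbf n_Q$. Replacing $T$ by its tangent half-space at $y_Q$ changes $I_Q$ by at most $C\ell^{m+1}/r\le C/\ell$. In the half-space we integrate by parts along $\xi^\perp$, which produces no boundary terms, and then once along $\xi$. This gives
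\begin{equation}\label{grain}
|I_Q(\xi)|\le C\ell^d(1+\ell|\xi^\perp|)^{-2m}+C/\ell.
\end{equation}
There are $O(r^m)$ interior grains and $O(r^d)$ boundary grains. So the interior grains and the terms $C/\ell$ together contribute to \eqref{condvar} at most
\begin{equation}\label{negl}
Cr^{-m}R^{-2}+Cr^{-m-1}\ell^{-2}\le CR^{-m-1}\ell^{-2}=o(\eta^2).
\end{equation}

{\bf Step 3. The range $r\ge\Lambda R$.} Fix $\xi$. By \eqref{gauss}, $r|\xi^\perp|$ is at least a constant times the distance from $y_Q$ to the pair $y_T(\pm\xi/|\xi|)$. By convexity, at most $C(2^ir/\ell^2)^d$ boundary grains have this distance at most $2^ir/\ell$, for $i\ge0$. Hence
$$\sum_Q\ell^{2d}(1+\ell|\xi^\perp|)^{-4m}\le Cr^d.$$
Given the shift, each $w(Q)$ is uniform on $\{0,1\}^n$. Taking expectations in \eqref{condvar}, we therefore obtain
$$EM(T)^2\le C(\Lambda R)^{-m-1}+o(\eta^2)=o(\eta^2),$$
because $m+1>2$.

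\medskip
{\bf Step 4. The range $R\le r\le\Lambda R$.} Say that a boundary grain $Q$ \emph{resonates} with $\xi\in\Xi$ if
$$\big|\mathbf n_Q-O_{w(Q)}\xi/|\xi|\big|\le\ell^{-1/2}=\Lambda^{-3n-3}.$$
Suppose that there is no resonance. As $\Xi=-\Xi$, \eqref{grain} gives $|I_Q(O_{w(Q)}\xi)|\le C/\ell$ for all boundary grains and all $\xi\in\Xi$. On this event of $\mathcal A$ we have $E[M(T)^2\mid\mathcal A]=o(\eta^2)$, by \eqref{negl}.

To bound the probability of a resonance, fix $\xi\in\Xi$ and put $y_w:=y_T(O_w\xi/|\xi|)$ for all words of length at most $n$. Write $w|j$ for the first $j$ letters of $w$. From \eqref{gauss} and $J\xi\ne0$ we get two facts.

(i) For distinct words $w,w'$ of length $j$, $|y_w-y_{w'}|\ge cR\Lambda^{-3j}=c\Lambda L_j$. So these points lie in distinct cubes of side $L_j$.

(ii) If $Q$ resonates with $\xi$, then $|y_Q-y_{w(Q)|j}|\le Cr\Lambda^{-3j-3}\le C_1L_j/\Lambda$ for each $j\le n$.

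With probability $1-O(2^n/\Lambda)$, the shift is such that, for all $j$ and all words $w$ of length $j$, the point $y_w$ is farther than $C_1L_j/\Lambda$ from the walls of the grid of side $L_j$. Fix such a shift. Call a word $w$ of length $j$ \emph{open} if the cube of side $L_j$ containing $y_w$ carries the bit $w_j$. By (i), the words are open independently, each with probability $1/2$. By (ii), if $Q$ resonates with $\xi$, then all the words $w(Q)|j$, $1\le j\le n$, are open.

Let $q_n$ be the probability that the binary tree contains such an open path of length $n$. Then $q_0=1$ and
$$q_{n+1}=1-(1-q_n/2)^2=q_n(1-q_n/4).$$
So $1/q_{n+1}\ge1/q_n+1/4$, and $q_n\le4/n$. Thus a resonance occurs with probability at most $4|\Xi|/n+o(1)$. Together with Step 3, this gives $\Delta_\nu(R,\eta)\le4|\Xi|/n+o(1)$. We may take $C_{\mathcal O}:=4|\Xi|+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{example}]
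For $j\in\N$, let $\mathcal O_j$ be the interior of the set of $\nu\in\mathcal P$ for which there are $n$, $R$ and $\delta\in(0,1/j]$ with
\begin{equation}\label{Oj}
\begin{gathered}
R^{\beta_n/2}\ge j,\qquad\var(R)\le\beta_n,\qquad\beta_n\Psi(\delta)\ge j,\\
\Delta_\nu(R,R^{-(m+1)/2-\beta_n})\le\delta.
\end{gathered}
\end{equation}
This set is dense. Indeed, given a nonempty open $\mathcal O$, put $\delta:=2C_{\mathcal O}/n$. Since $\beta_n\asymp1/n$, we have $\beta_n\Psi(\delta)\to\infty$ as $n\to\infty$. Choose $n$ large, then $R$ large, and apply Proposition \ref{poly} and Lemma \ref{usc}.

Ergodic laws are the extreme points of the compact metrizable set of all invariant laws, so they form a $G_\delta$ subset of $\mathcal P$. This subset is dense by Proposition \ref{poly}. The law of the zero field is not isolated in the convex set $\mathcal P$. By Baire's theorem, a residual set of laws are ergodic, have positive variance and belong to every $\mathcal O_j$.

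Take such a law, and let $R_j$ be the radius in \eqref{Oj}. Then $R_j\to\infty$, and assertion b) is immediate. For a), take $j>1/c$ and the corresponding $n,R,\delta$. Put $R':=R^{1+\beta_n/(m+1)}$. For $R\le r\le R'$,
$$c\,r^{-(m+1)/2}\ge cR^{-(m+1)/2-\beta_n/2}\ge R^{-(m+1)/2-\beta_n},$$
so $p_c(r)\le\delta$. Hence
$$\frac1{\log R'}\int_R^{R'}\Psi(p_c(r))\frac{dr}r\ge\frac{\beta_n\Psi(\delta)}{m+2}\ge\frac j{m+2}.$$
Since $j$ is arbitrarily large, a) follows.
\end{proof}

\subsection{Admissible sample sizes}
\begin{proof}[Proof of Theorem \ref{clt}]
a) Take a nonzero smooth function with integral zero, supported in the open unit cube. Place copies of it, with independent fair signs, in the cubes of a uniformly shifted unit grid. This field is bounded and ergodic. Only the $O(r^d)$ cubes meeting $\partial T$ contribute to $S(T)$, so $\Var M(T)\le Cr^{-m-1}$ on $\K_r$. Apply Chebyshev's inequality and Lemma \ref{adm}.

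b) By Lemma \ref{adm}, $p_c(r)\to0$ as $r\to\infty$ within $\{r:k(r)\ge br^{m+1}\}$. By \eqref{harm}, this set has logarithmic density zero. Now fix $\delta>0$. If $k(R)\ge R^{m+1+\delta}$, then $k(r)\ge r^{m+1}$ on $[R,R^{1+\delta/(m+1)}]$, by monotonicity. This cannot happen for arbitrarily large $R$.

c) Enlarging $\var$, we may assume that $r^{\var(r)}\to\infty$. Take the field of Theorem \ref{example}, and pass to a subsequence along which both $R_j$ and $R_j^{m+1+\var(R_j)}$ increase. Put $k(r):=\lceil R_j^{m+1+\var(R_j)}\rceil$ on $[R_j,R_{j+1})$, and $k(r):=1$ for $r<R_1$. Then
$$k(R_j)^{1/2}R_j^{-(m+1)/2-\var(R_j)}\to0.$$
So $k$ is admissible, by Theorem \ref{example} b) and Lemma \ref{adm}.

d) For the variance criterion, use \eqref{single}. Suppose next that $k(r_j)\ge br_j^{m+1}$ for some $b>0$ and $r_j\uparrow\infty$. By \eqref{sup}, for large $j$ there are finite families $\mathcal F_j\subset\K_{r_j}$ with
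$$P\Big\{\max_{T\in\mathcal F_j}k(r_j)^{1/2}|M(T)-\mu|>c\sqrt b\Big\}\ge\frac1{2C}.$$
List these families one after another as a sequence $T_n$. Then \eqref{cond} fails with positive probability. By Lemma \ref{adm}, $k$ is not a.s.\ admissible.
\end{proof}

\appendix
\vskip0.5cm
\centerline{\textbf{APPENDIX}}
\section{Comments on the assumptions}

1. The proof of Theorem \ref{lower} uses only translates of small $C^2$ perturbations of $B_r$. So it remains valid when $[r/2,2r]$ is replaced by $[(1-\delta)r,(1+\delta)r]$, for any fixed $\delta\in(0,\frac12]$. We do not know whether \eqref{harm} has an analog for balls alone. Assertion b) of Theorem \ref{example} applies to balls in particular. Fields on $\Z^m$ are not treated here.

2. Some condition on the windows is needed. For a uniformly shifted $\Z^m$-periodic function, $M([0,n]^m)=\mu$, so \eqref{cond} holds along these cubes for every $k_n$.

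3. The randomized Kolmogorov theorem of \cite[Subsection 5.2]{DT} assumes \eqref{cond} in probability, uniformly over the fields $\1_{\{X(t)\le x\}}$, $x\in\R$. Fix $x$ with $0<P\{X(0)\le x\}<1$. By Lemma \ref{adm}, a rule which satisfies that assumption for all sequences of round windows obeys the restrictions of Theorem \ref{clt} b).

4. In the same subsection, Davydov and Tempelman suggest that convergence in probability should allow faster growth of $k_n$ than almost sure convergence. Parts c) and d) of Theorem \ref{clt} establish such a gap for condition \eqref{cond} on round windows, even when the best field is chosen separately in each case. We do not prove it for the uniform condition of Note 3.

\end{document}
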